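# Locally Private Federated Learning Needs Quadratic Communication: Two-Way Trade-offs between Privacy, Utility, and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean estimation, a locally private message can be compressed to about one bit without loss of accuracy. We show that privacy and communication do conflict in federated learning, once the bits that users receive are also counted. Consider a convex Lipschitz loss in dimension $d$, users with $n$ i.i.d. records each, and a target excess risk $\alpha$ that is a constant factor below what one user attains alone. The optimal total communication under $(\epsilon,\delta)$-local differential privacy is
$$\tilde\Theta\Big(\frac{d}{n\alpha^2}+\frac{d^2}{n^2\epsilon^2\alpha^2}\Big)\ \text{bits}.$$
The converse covers arbitrary interactive protocols, and its quadratic term persists when uploads are free. For $n=1$, quadratic growth in $d$ occurs even for quadratic losses with condition number three. One protocol is near-optimal in users, uplink bits, and total bits at once. With a trusted server and $\epsilon=1$, the second term becomes $d^{3/2}/(n\alpha)$, which is again tight up to logarithmic factors.

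## 1. Introduction

In federated learning (FL) [1], a server trains a model on data that stay with the users. Local differential privacy (LDP) limits what the server learns about any one record. Kim, Günlü, and Schaefer [2] asked how privacy, utility, and communication trade off, and they bounded all three for noisy stochastic gradient descent. For convex losses, the optimal trade-off between privacy and utility is known [3, 4, 5]. Work that adds communication has mainly counted the uplink. There, private messages can be compressed at essentially no cost [6, 7, 8], and lower bounds come from mean estimation [9]. Salgia et al. [10] reach the optimal private risk with $\tilde O(d^2)$ uploaded bits per user.

Learning differs from mean estimation because the useful statistic of a record depends on the current model, which the user must somehow obtain. Without privacy, Tyurin [11] proves a downlink lower bound for nonconvex optimization by zero-respecting methods with random sparsification. Ghadiri et al. [12] study two-way bit costs for regression and linear programming. We know of no earlier bound showing that privacy increases the dimension dependence of the communication needed for convex learning.

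We determine the total communication of private convex learning from i.i.d. records, over all protocols and up to logarithmic factors. It grows as $d$ without privacy, as $d^{3/2}$ with a trusted server, and as $d^2$ under LDP. Privacy forces the server to consult more users, and each of them must receive $\Omega(d)$ bits to be useful.

The converse builds on the van Trees method [13] and its use under communication and privacy constraints [14, 15, 16]. It also uses a maximum over a code, as in Feldman [17], and a hidden pointer, a device used for LDP in [18]. The trusted-server converse adds a tracing argument [19]. The new step bounds the Fisher information that a user supplies in terms of the bits that the user *receives*. The protocols combine minibatch proximal steps [20], a moving comparator as in [21], and privacy amplification by iteration [22, 23].

## 2. System Model

### 2.1. Federated learning protocols

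A *problem* consists of a compact convex set $\mathcal W\subset\mathbb R^d$ and a loss $\ell(w,z)$. Unless stated otherwise, each $\ell(\cdot,z)$ is $G$-Lipschitz and $\lambda$-strongly convex on $\mathcal W$. This implies that $\mathcal W$ has diameter at most $4G/\lambda$.

There are $K$ users. User $k$ holds a dataset $\mathcal D_k$ of $n$ records, and all records are i.i.d. from an unknown distribution $P$. Let $\mathcal L(w)=\mathbb E_{z\sim P}\,\ell(w,z)$, with minimizer $w^*$.

A protocol consists of one or more *exchanges*. In an exchange, the server selects a user and sends it a nonempty binary string, and the user returns a nonempty binary string. The server chooses users, messages, and the stopping time adaptively, and it may revisit users. A user sees only its data, its own exchanges, its private coins, and free public coins $\rho$. Computation is unrestricted.

The *view* $V$ consists of $\rho$, the server's coins, and all exchanges. The output $\hat w\in\mathcal W$ is a function of $V$. Let $B_k^\downarrow$ be the number of bits that user $k$ receives. Let $B^\downarrow$ and $B^\uparrow$ be the expected total numbers of downloaded and uploaded bits, each maximized over $P$. A broadcast is thus charged to every user that receives it.

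Following [2], utility is the reciprocal of the excess risk:
$$\mathcal U=\Big(\sup_P\ \big[\mathbb E\,\mathcal L(\hat w)-\mathcal L(w^*)\big]\Big)^{-1}.$$
One user working alone, without privacy, attains utility of order $\lambda n/G^2$ [24]. We say that a protocol has *gain* $M$ if
$$\mathcal U\ge M\lambda n/G^2.\tag{1}$$
The gain is unchanged by rescaling $w$ or $\ell$.

### 2.2. Local and central differential privacy

A protocol is $(\epsilon,\delta)$-*LDP* if, for any two inputs that differ in one record of one user, the corresponding views satisfy
$$\Pr[V\in\mathcal S]\le e^\epsilon\Pr[V'\in\mathcal S]+\delta\quad\text{for all events }\mathcal S.\tag{2}$$
It is *centrally* $(\epsilon,\delta)$-private if (2) holds with $\hat w$ in place of $V$. Throughout, $0<\epsilon\le1$ and
$$\Gamma=\frac{d}{n\epsilon^2}.$$
The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The notation $\tilde O$, $\tilde\Theta$ hides factors polylogarithmic in $d,n,M,K,1/\epsilon$, and $1/\delta$.

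## 3. Trade-offs between Privacy, Utility, and Two-Way Communication

### 3.1. Theoretical Analysis

Our main result gives matching bounds under LDP. It is proved in Appendices A and B.

**Theorem 1.**

(a) *Let $M\ge1$ and $0<\delta\le1/2$. Every problem has an $(\epsilon,\delta)$-LDP protocol with gain $M$, one exchange per user, and*
$$K=\tilde O\big(M(1+\Gamma)\big),\qquad B^\uparrow=\tilde O\big(M(d+\Gamma)\big),\qquad B^\downarrow=\tilde O\big(Md(1+\Gamma)\big).$$

(b) *Let $d\ge C$ and $M\ge C$. There is a problem with $\mu$-smooth losses, where $\mu/\lambda\le101\sqrt n$, for which the following holds. Every $(\epsilon,\delta)$-LDP protocol with gain $M$, $Kn\le e^{cd}$, and $\delta\le c/(Kn^2)$ satisfies*
$$K\ge cM(1+\Gamma),\qquad B^\uparrow\ge cM(d+\Gamma),\qquad B^\downarrow\ge cMd\,\Gamma.$$
*Moreover, for some $P$, the expected number of users that each download more than $d/300$ bits is at least $cM\Gamma$, regardless of $B^\uparrow$.*

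Under these conditions, the optimal total communication is therefore
$$B^\uparrow+B^\downarrow=\tilde\Theta\Big(Md\Big(1+\frac{d}{n\epsilon^2}\Big)\Big).\tag{3}$$
When $\Gamma\ge1$, which includes every case with $d\ge n$, each of the three resources is determined separately up to logarithmic factors.

*Proof sketch.* For (a), each user takes a proximal step on its own data and reports a few noisy random projections of that step. For (b), the first half of $w^*$ encodes a pointer. The second half is the column of an unknown matrix that the pointer selects. A user's own records do not identify the pointer. Privacy bounds the information that a user reveals about the whole matrix, and a user with a short download cannot concentrate that information on the selected column. ∎

A condition of the form $M\ge C$ cannot be avoided. A user's empirical minimizer has expected excess risk at most $4G^2/(\lambda n)$ [24], and by convexity so does its mean. One-bit LDP mean estimation [6] finds this mean to within $G/(\lambda n)$ from $O(dn^2/\epsilon^2)$ users, which gives gain $1/5$. For fixed $n$ and $\epsilon$, the cost thus changes from linear to quadratic in $d$ between two constant values of the gain.

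The hard problem in Theorem 1 has exponentially long records. The next result, proved in Appendix C, recovers the downlink bound with quadratic losses and records of $O(d^2)$ bits.

**Theorem 2.** *Let $d\ge C$ and $M\le e^{cd}$. Suppose that either (i) $n=1$ and $M\ge C$, or (ii) $n$ is arbitrary and $M\ge Cd$. There is a problem with quadratic losses on which every $(\epsilon,\delta)$-LDP protocol with gain $M$ and $\delta\le c/(Kn^2d)$ satisfies*
$$B^\downarrow\ge\frac{cMd\,\Gamma}{\ln(8K)}.$$
*In case (i), every loss has condition number at most $3$.*

Trusting the server lowers the cost but does not make it linear in $d$; see Appendix D.

**Theorem 3.**

(a) *Let $M\ge1$ and $0<\delta\le1/2$. Every problem has a centrally $(\epsilon,\delta)$-private protocol with gain $M$, $K=\tilde O(M+\sqrt{M\Gamma})$, and $B^\uparrow+B^\downarrow=\tilde O(dK)$.*

(b) *Let $d\ge C$ and $M\ge C$. On the problem of Theorem 1(b), every centrally $(\epsilon,\delta)$-private protocol with gain $M$, $n(K+B^\uparrow)\le e^{cd}$, and $\delta\le c/(Kn)$ satisfies*
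$$B^\uparrow\ge cMd,\qquad B^\downarrow\ge\frac{c\,d\sqrt{Md/n}}{\ln^{3/2}(2Kn)}.$$

For constant $\epsilon$, the two parts give the same total communication up to logarithmic factors. Part (b) also applies to protocols that use an ideal shuffler or secure aggregator, since a trusted server can simulate either.

**Corollary 1.** *For convex $1$-Lipschitz losses on the unit ball and target excess risk $\alpha\le c/\sqrt n$, the resource bounds of Theorems 1 and 3 hold with $M=1/(n\alpha^2)$.*

### 3.2. Comparisons with Existing Bounds

Table 1 specializes Corollary 1 to one record per user.

**Table 1.** Total bits needed for excess risk $\alpha$ when $n=1$, up to logarithmic factors.

| Privacy | Lower bound from mean estimation | Optimal total communication |
|---|---|---|
| None | $d/\alpha^2$ | $d/\alpha^2$ |
| Central, $\epsilon=1$ | $d/\alpha^2$ | $d/\alpha^2+d^{3/2}/\alpha$ |
| Local | $d/(\epsilon^2\alpha^2)$ | $d^2/(\epsilon^2\alpha^2)$ |

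The lower bounds on $K$ and $B^\uparrow$ are of a known type [3, 4, 14, 16], and we include short proofs for our model. The downlink lower bounds are the main contribution. For $n=1$, they show that private gradient descent, which sends the whole model to every participant, has near-optimal total communication.

For large $n$, Theorem 1(a) uses one exchange and $\tilde O(\min\{d,1+n\epsilon^2\})$ uploaded bits per user, compared with $\tilde O(d^2)$ bits in [10]. That work also states an $\Omega(d^2)$ uplink lower bound per user in a wider model, which allows non-identical users and nonconvex sample losses. Corollary 1 shows that no such bound holds for i.i.d. records with convex losses.

## 4. Conclusion

LDP multiplies the total communication of convex federated learning by $1+d/(n\epsilon^2)$, up to logarithmic factors. The extra cost lies mainly on the downlink, so uplink compression cannot remove it. Several questions remain open: the downlink cost alone when $\Gamma<1$, the dependence on small $\epsilon$ with a trusted server, and the cost for constant condition number when $n$ is large.

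## References

[1] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] M. Kim, O. Günlü, and R. F. Schaefer, "Federated learning with local differential privacy: Trade-offs between privacy, utility, and communication," arXiv:2102.04737.

[3] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," JASA, 2018.

[4] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

[5] C. Gao, A. Lowy, X. Zhou, and S. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690.

[6] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," NeurIPS, 2020.

[7] V. Feldman and K. Talwar, "Lossless compression of efficient private local randomizers," ICML, 2021.

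[8] A. Girgis et al., "Shuffled model of federated learning: Privacy, communication and accuracy trade-offs," arXiv:2008.07180.

[9] J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" arXiv:2104.00979.

[10] S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222.

[11] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[12] M. Ghadiri et al., "Improving the bit complexity of communication for distributed convex optimization," STOC, 2024.

[13] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, 1995.

[14] L. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," JMLR, 2020.

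[15] L. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," IEEE JSAIT, 2020.

[16] T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," preprint, 2024.

[17] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," NeurIPS, 2016.

[18] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," arXiv:1907.00813.

[19] C. Dwork et al., "Robust traceability from trace amounts," FOCS, 2015.

[20] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox," COLT, 2017.

[21] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," preprint, 2023.

[22] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," FOCS, 2018.

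[23] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," STOC, 2020.

[24] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," COLT, 2009.

[25] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[26] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[27] I. Mironov, "Rényi differential privacy," CSF, 2017.

## Appendix A. Proof of Theorem 1(a)

### A.1. One step

Let $\mathcal L_{\mathcal D}$ be the average loss on a dataset $\mathcal D\sim P^n$. For $w\in\mathcal W$, define the proximal point
$$v=\arg\min_{v'\in\mathcal W}\Big\{\mathcal L_{\mathcal D}(v')+\frac{\|v'-w\|^2}{2\eta}\Big\}.$$
The objective is $1/\eta$-strongly convex, and replacing one record changes it by a $2G/n$-Lipschitz function. Hence $v$ moves by at most $2G\eta/n$. Exchanging a record with an independent copy then gives $\mathbb E[\mathcal L(v)-\mathcal L_{\mathcal D}(v)]\le2G^2\eta/n$.

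Optimality of $v$ gives $\mathcal L_{\mathcal D}(v)-\mathcal L_{\mathcal D}(q)\le\langle w-v,v-q\rangle/\eta$ for all $q\in\mathcal W$. It follows that $\|v-w\|\le\eta G$ and, for fixed $q$,
$$\mathbb E\mathcal L(v)-\mathcal L(q)\le\frac{2G^2\eta}{n}-\frac1\eta\,\mathbb E\langle v-w,v-q\rangle.\tag{4}$$

Define $\Phi_h(w)=\min_{q\in\mathcal W}\{\mathcal L(q)+\|w-q\|^2/(2h)\}$. On $\mathcal W$, this function is $G$-Lipschitz and satisfies $\mathcal L\le\Phi_h+G^2h/2$.

**Lemma 1.** *Let $0<2a\le\tau\le1$, $h'=(1-a)^2h$, and $\eta=a(1-a)h/(\tau-a)$. Let $Q$ be a symmetric random matrix, independent of $\mathcal D$, with $\mathbb EQ=\tau I$ and $\mathbb EQ^2\preceq\tau I$. Let $\xi$ satisfy $\mathbb E[\xi\mid Q,\mathcal D]=0$. Then the projection $w'$ of $w+Q(v-w)+\xi$ onto $\mathcal W$ satisfies*
$$\mathbb E\Phi_{h'}(w')\le\Phi_h(w)+\frac{2aG^2\eta}{n}+\frac{\mathbb E\|\xi\|^2}{2h'}.$$

*Proof.* Let $q$ attain $\Phi_h(w)$. Put $f=w-q$, $g=v-w$, and $q'=(1-a)q+av\in\mathcal W$. Then
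$$\|w'-q'\|\le\|(1-a)f+(Q-aI)g+\xi\|.$$
Since $2a\le\tau$, we have $\tau-2a\tau+a^2\le2(1-a)(\tau-a)$. Also, $(1-a)(\tau-a)/h'=a/\eta$. Expanding the square therefore gives
$$\frac{\mathbb E\|w'-q'\|^2}{2h'}\le\frac{\|f\|^2}{2h}+\frac a\eta\,\mathbb E\langle g,f+g\rangle+\frac{\mathbb E\|\xi\|^2}{2h'}.$$
Convexity and (4) give
$$\mathbb E\mathcal L(q')\le\mathcal L(q)+\frac{2aG^2\eta}{n}-\frac a\eta\,\mathbb E\langle g,f+g\rangle.$$
Adding the two inequalities proves the lemma. ∎

### A.2. Epochs

An epoch applies Lemma 1 to $T=\lceil a^{-1}\ln(n/a)\rceil$ fresh users, with $h_1=2/\lambda$ and $h_{j+1}=(1-a)^2h_j$. These choices give
$$\eta_j\le\frac{2ah_j}{\tau},\qquad\sum_jh_j\le\frac{2}{\lambda a},\qquad h_{j+1}\ge\frac{h_j}{4},\qquad\frac{G^2h_{T+1}}2\le\frac{aG^2}{\lambda n}.$$
Strong convexity gives $\Phi_{h_1}(w)-\mathcal L(w^*)\le\frac12(\mathcal L(w)-\mathcal L(w^*))$. One epoch thus changes the expected excess risk from $\mathcal E$ to at most $\mathcal E/2+\mathcal E_0$, where
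$$\mathcal E_0=\frac{9aG^2}{\tau\lambda n}+\sum_{j=1}^T\frac{2\,\mathbb E\|\xi_j\|^2}{h_j}.\tag{5}$$
Put $\alpha=G^2/(\lambda nM)$. The initial excess risk is at most $4G^2/\lambda$. After $\lceil\log_2(16nM)\rceil$ epochs, it is at most $\alpha/4+2\mathcal E_0$. It therefore suffices to make $\mathcal E_0\le\alpha/4$ and to lose at most $\alpha/4$ to finite precision. The number of users is $K=\tilde O(1/a)$.

### A.3. The LDP protocol

Set
$$b=\min\{d,\lceil n\epsilon^2\rceil\},\qquad\tau=\frac b{2d},\qquad\iota=\ln\frac{4d}\delta,\qquad\sigma=\frac{4G\eta\iota\sqrt b}{n\epsilon}.$$
Each user is assigned fresh public vectors $r_1,\dots,r_b$, uniform in $\{\pm1\}^d$. It receives $w$ and computes $v$. For each $i$, it adds independent $\mathcal N(0,\sigma^2)$ noise to $\langle r_i,v-w\rangle$. It then rounds the result, independently and without bias, to an adjacent multiple $y_i$ of $\sigma$. The server projects $w+\frac1{2d}\sum_iy_ir_i$ onto $\mathcal W$.

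*Utility.* Here $Q=\frac1{2d}\sum_ir_ir_i^\top$, so $\mathbb EQ=\tau I$ and $\mathbb EQ^2=\frac{bd+b(b-1)}{4d^2}I\preceq\tau I$. The noise satisfies $\mathbb E\|\xi\|^2\le\tau\sigma^2$. By (5),
$$\mathcal E_0\le\frac{aG^2}{\tau\lambda n}\Big(9+\frac{256\,\iota^2b}{n\epsilon^2}\Big).$$
Choose $a$ so that the right side equals $\alpha/4$. Then $2a\le\tau$, and $K=\tilde O(M(d/b+\Gamma))=\tilde O(M(1+\Gamma))$.

*Communication.* The server rounds each iterate to a net of $\mathcal W$ with radius $\alpha/(4GK)$. Since $\Phi_h$ is $G$-Lipschitz, this costs at most $\alpha/4$ in total. A net point takes $O(d\log(2nMK))$ bits. Each integer $y_i/\sigma$ has expected magnitude $O(n\sqrt d)$, so it takes $O(\log(2nd))$ bits in expectation. Thus $B^\downarrow=\tilde O(Kd)$ and $B^\uparrow=\tilde O(Kb)=\tilde O(M(d+\Gamma))$.

*Privacy.* Fix two inputs that differ in one record of a given user, and condition on the point $w$ sent to that user. The two proximal points differ by at most $2G\eta/n$, and the vectors $r_i$ are independent of them. By Hoeffding's inequality, with probability at least $1-\delta/2$ the two lists of $b$ inner products are within Euclidean distance $S=2G\eta\sqrt{2\iota b}/n$.

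Gaussian noise with standard deviation greater than $S\sqrt{2\ln(2.5/\delta)}/\epsilon$ makes such lists $(\epsilon,\delta/2)$-indistinguishable [25, Theorem 3.22]. Our choice $\sigma=S\sqrt{2\iota}/\epsilon$ meets this condition. The rest of the view is post-processing, so (2) holds. ∎

## Appendix B. Proof of Theorem 1(b)

### B.1. A family of estimation problems

Let $m=\lfloor d/2\rfloor$ and $0<\beta\le1/2$. Let $\Theta\in[-\beta,\beta]^{m\times N}$ have i.i.d. entries with density $\beta^{-1}\cos^2(\pi t/(2\beta))$. Independently of $\Theta$, draw a unit vector $\phi\in\mathbb R^N$ and *hints* $X=(X_{k,i})$ from a finitely supported joint law. Let $\chi$ be an upper bound on $\|\phi\|_1^2$.

Given these variables, draw independent *tables* $Y_{k,i}$. With a probability that depends only on $X_{k,i}$ and is at most $p$, the table is an $m\times N$ sign matrix with independent entries and mean $\Theta$. Otherwise it is blank, written $\perp$. Record $i$ of user $k$ is $(X_{k,i},Y_{k,i})$.

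We say that a protocol *succeeds* if some bounded function $\hat t$ of its output satisfies
$$\mathbb E\|\Delta\|^2\le m\beta^2/20,\qquad\text{where }\Delta=\hat t-\Theta\phi.\tag{6}$$

The score of a table is $s(Y)_{jl}=(Y_{jl}-\Theta_{jl})/(1-\Theta_{jl}^2)$, with $s(\perp)=0$. For a nonblank table, the entries of $s(Y)$ are independent and centered. Each has magnitude at most $2$, variance at most $4/3$, and range of length at most $8/3$. Hence, conditionally on $(\Theta,\phi,X)$, every fixed matrix $A$ satisfies
$$\mathbb E|\langle A,s(Y)\rangle|\le p\sqrt{4/3}\,\|A\|_F,\qquad\mathbb Ee^{\langle A,s(Y)\rangle}\le e^{\|A\|_F^2}.\tag{7}$$

Put $\mathcal F=(V,\Theta,\phi,X)$, $S_k=\sum_is(Y_{k,i})$, and $H_k=\mathbb E[S_k\mid\mathcal F]$. Let $\Pi_k$ denote the exchanges of user $k$, and let $X_k$ denote its hints.

Fix the data and the public and server coins. A transcript consistent with the server's strategy has probability $\prod_kq_k(\Pi_k\mid\mathcal D_k,\rho)$, where $q_k\le1$ is the probability that user $k$ gives the listed replies. Consequently, the datasets are independent given $\mathcal F$. Moreover, $\mathcal D_k$ has posterior density $q_k/\bar q_k$ relative to its law given $(\Theta,X_k)$, where $\bar q_k$ is the mean of $q_k$ under that law.

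Call a quantity *local to user $k$* if it is a function of $(\Pi_k,\rho,\Theta,X_k)$. The posterior of $\mathcal D_k$ is local, and therefore so is $H_k$. In particular, $H_k$ has no further dependence on $\phi$.

**Lemma 2.** *A successful protocol satisfies*
$$\sum_k\mathbb E\langle\Delta,H_k\phi\rangle\ge\frac m4,\qquad\sum_k\mathbb E\|H_k\phi\|^2\ge\frac m{\beta^2}.$$

*Proof.* Let $S_0$ be the gradient of the log-density of $\Theta$. Its entries are independent and centered, with variance $\pi^2/\beta^2$. Given the data, the output does not depend on $\Theta$. The prior density vanishes at $\pm\beta$, so integration by parts in $\Theta_{jl}$ gives
$$\mathbb E\Big[\Delta_j\phi_l\Big(S_0+\sum_kS_k\Big)_{jl}\Big]=\mathbb E\phi_l^2.$$
Summing over $j$ and $l$ gives $\mathbb E\langle\Delta,(S_0+\sum_kS_k)\phi\rangle=m$. By (6) and Cauchy–Schwarz, the $S_0$ term is at most $\pi m/\sqrt{20}<3m/4$. Conditioning on $\mathcal F$ proves the first claim.

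For $k\ne k'$, conditional independence gives $\mathbb E\langle H_k\phi,H_{k'}\phi\rangle=\mathbb E\langle S_k\phi,S_{k'}\phi\rangle=0$. The second claim now follows from the first by (6) and Cauchy–Schwarz. ∎

**Lemma 3.** *Every protocol satisfies $\sum_k\mathbb E\|H_k\|_F^2\le6nB^\uparrow$.*

*Proof.* Jensen's inequality, the bound $q_k\le1$, and (7) give $e^{\langle A,H_k\rangle}\le e^{n\|A\|_F^2}/\bar q_k$ for every $A$. Taking $A=H_k/(2n)$ gives $\|H_k\|_F^2\le4n\ln(1/\bar q_k)$.

The product $\prod_k\bar q_k$ is the probability of the transcript given $(\Theta,\phi,X)$ and the public and server coins. Given these coins, the replies determine the transcript. Appending an end-of-message flag to each uploaded bit yields a prefix-free code. The conditional entropy of the transcript is therefore at most $2B^\uparrow\ln2$, and $8\ln2<6$. ∎

**Lemma 4.** *Suppose that an $(\epsilon,\delta)$-LDP protocol succeeds and $\delta\le1/(16Kn^2\chi)$. Then there are matrices $\bar H_k$, local to user $k$ and zero if that user is never contacted, such that*
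$$\|\bar H_k\|_F\le2np\epsilon\ \text{ always},\qquad\sum_k\mathbb E\|\bar H_k\phi\|^2\ge\frac m{4\beta^2}.\tag{8}$$

*Proof.* Fix $k$ and $i$, and condition on $(\Theta,\phi,X)$. Let $P_Y$ be the law of $Y_{k,i}$. On its support, define $L(y)=\Pr[Y_{k,i}=y\mid\mathcal F]/P_Y(y)$. This function is local, and it equals $1$ for a user that is never contacted.

By Bayes' rule, $L(y)$ is also the density of the law of $V$ given $Y_{k,i}=y$, relative to the law of $V$. Averaging (2) shows that these two laws satisfy (2) in both directions. Let $\bar L$ be $L$ clipped to $[e^{-\epsilon},e^\epsilon]$. Applying (2) to the events $\{L(y)>e^\epsilon\}$ and $\{L(y)<e^{-\epsilon}\}$ gives $\mathbb E|L(y)-\bar L(y)|\le2\delta$. The quantity $\Lambda=\sum_yP_Y(y)|L(y)-\bar L(y)|$ is at most $2$, so $\mathbb E\Lambda^2\le4\delta$.

Define
$$\bar H_{k,i}=\sum_yP_Y(y)(\bar L(y)-1)s(y),\qquad\bar H_k=\sum_i\bar H_{k,i}.$$
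By (7), $\|\bar H_{k,i}\|_F\le(e^\epsilon-1)p\sqrt{4/3}\le2p\epsilon$. The same formula with $L$ in place of $\bar L$ gives $H_k$. Since $\|s(y)\phi\|^2\le4m\chi$, we obtain $\mathbb E\|(H_k-\bar H_k)\phi\|^2\le16\delta n^2m\chi$. Lemma 2 then yields
$$m/\beta^2\le2\sum_k\mathbb E\|\bar H_k\phi\|^2+2m,$$
and (8) follows because $\beta\le1/2$. ∎

We also need to describe how a local matrix depends on the downlink. Let $Z_k$ consist of $\rho$, $\Theta$, $\mathcal D_k$, and the private coins of user $k$. Given $X_k$, the vector $\phi$ is independent of $Z_k$.

The exchanges $\Pi_k$ are determined by $Z_k$ and the sequence $\omega_k$ of strings sent to user $k$. Hence every local matrix $A$ with $\|A\|_F\le R$ has the form
$$A=A_{\omega_k},\quad\text{where each }A_\omega\text{ is a function of }Z_k\text{ and }\|A_\omega\|_F\le R.\tag{9}$$
We set $A_\omega=0$ wherever it would otherwise be undefined. There are $4^j/2$ sequences $\omega$ of total length $|\omega|=j\ge1$, and at most $4^j$ sequences of length at most $j$.

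### B.2. The hard problem

Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{\pm1\}^m$ of size $N\ge e^{m/8}$ whose distinct words satisfy $\langle u,u'\rangle\le m/2$. Index the columns of tables by $\mathcal C$.

Let $\mathcal W$ be the ball of radius $2$ in $\mathbb R^{2m}\subseteq\mathbb R^d$, and write $w=(x,y)$. For a nonblank table $Y$, define
$$g_u=\frac1{\sqrt m}\Big(u,-\frac{Y_u}8\Big),\qquad f_Y(w)=\max_{g\in\mathrm{conv}\{g_u:u\in\mathcal C\}}\Big\{\langle g,w\rangle-\frac{\|g\|^2}{20}\Big\}.$$
Put $f_\perp=0$. For $X\in\{\pm1\}^m$, the loss is
$$\ell(w,(X,Y))=\frac\lambda2\|w\|^2-\frac{\langle X,x\rangle}{\sqrt m}+f_Y(w).\tag{10}$$

Set $p=1/(10\sqrt n)$, and let $\lambda\le p$. We have $\|g_u\|^2=65/64$, and $f_Y$ is the conjugate of a $\frac1{10}$-strongly convex function. The loss is therefore $\lambda$-strongly convex, $(10+\lambda)$-smooth, and $G$-Lipschitz with $G=3$.

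Gain $M$ means excess risk at most $\alpha=9/(\lambda nM)$, which implies
$$\mathbb E\|\hat w-w^*\|^2\le2\alpha/\lambda.\tag{11}$$
The arguments below use only $M\ge C$ and $40\alpha\le\lambda\le p$. For Theorem 1, we take $\lambda=p$.

### B.3. The downlink bound

Draw $u$ uniformly from $\mathcal C$, and let $\phi$ be the standard basis vector indexed by $u$. Thus $\chi=1$. Given $u$, the hints are i.i.d. sign vectors with independent coordinates and mean $\nu u$, where $\nu=p+\lambda$. Each table is nonblank with probability $p$. Set
$$\beta^2=2560\,\lambda\alpha/p^2=2304000/M,$$
which is at most $1/4$ for large $M$. Given $(\Theta,u)$, the records are i.i.d., as the model requires.

We claim that
$$w^*=\frac1{\sqrt m}\Big(u,\frac p{8\lambda}\Theta\phi\Big).\tag{12}$$
Let $w^\circ$ be the right side. Its second block has squared norm at most $40\alpha/\lambda\le1$, so $w^\circ\in\mathcal W$.

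For every nonblank $Y$, we have $f_Y(w)\ge\langle g_u,w\rangle-\|g_u\|^2/20$. Equality holds at $w^\circ$, because $g_u$ satisfies the first-order condition for the maximum. Indeed, for $u'\ne u$,
$$\langle g_u-g_{u'},\,w^\circ-g_u/10\rangle\ge\frac12-\frac14-\frac2{10}\cdot\frac{65}{64}>0.$$
Taking expectations in (10) now gives $\mathcal L(w)\ge\mathcal L(w^\circ)+\frac\lambda2\|w-w^\circ\|^2$, which proves (12). By (11), the estimator $\hat t=8\lambda\sqrt m\,\hat y/p$ satisfies (6).

Next, we show that one user's hints do not identify $u$. Let $P_{u'}$ be the law of $X_k$ given $u=u'$, and let $P_0$ be uniform. Then
$$\mathbb E\max_{u'}\Pr[u=u'\mid X_k]=\frac1N\,\mathbb E_{P_0}\max_{u'}\frac{P_{u'}}{P_0}\le\frac1N\Big(\sum_{u'}\mathbb E_{P_0}\frac{P_{u'}^2}{P_0^2}\Big)^{1/2}=\frac{(1+\nu^2)^{nm/2}}{\sqrt N}.$$
Since $\nu^2\le1/(25n)$, this is at most $e^{-m/16+m/50}$.

For each fixed $\omega$ in (9), it follows that $\mathbb E\|A_\omega\phi\|^2\le R^2e^{-m/16+m/50}$. Sum this bound over the at most $4^{m/100}$ sequences of length at most $m/100$. Every local matrix with $\|A\|_F\le R$ then satisfies
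$$\mathbb E\big[\|A\phi\|^2\,\mathbf 1\{B_k^\downarrow\le m/100\}\big]\le R^2e^{-m/40}.\tag{13}$$

Let $J$ be the number of users with $B_k^\downarrow>m/100$. Combining (8) and (13), with $R^2=(2np\epsilon)^2=n\epsilon^2/25$, gives
$$\frac m{4\beta^2}\le\frac{n\epsilon^2}{25}\big(\mathbb EJ+Ke^{-m/40}\big)\le\frac{n\epsilon^2}{25}\,\mathbb EJ+\frac1{25}.$$
Hence $\mathbb EJ\ge cM\Gamma$. Some value of $(\Theta,u)$ attains this average, and $m/100\ge d/300$. Both downlink claims follow.

### B.4. The bounds on users and uplink

Keep the loss (10), but use records $(X,\perp)$, where $X$ has independent coordinates with mean $\theta\in[-\beta,\beta]^m$. This is the setting of B.1 with $N=p=\chi=1$, with no hints, and with $X$ serving as the table.

Take $\beta^2=40\lambda\alpha=360/(nM)$. Then $w^*=(\theta/(\lambda\sqrt m),0)\in\mathcal W$. By (11), the estimator $\hat t=\lambda\sqrt m\,\hat x$ satisfies (6). Lemmas 2 and 3, together with $\mathbb E\|H_k\|^2\le\mathbb E\|S_k\|^2\le4nm/3$, give
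$$\frac{mnM}{360}\le\min\Big\{\frac{4nmK}3,\ 6nB^\uparrow\Big\}.$$
Thus $K\ge cM$ and $B^\uparrow\ge cMd$, even without privacy.

Under LDP, (8) shows that the expected number of contacted users is at least $m/(16\beta^2n^2\epsilon^2)\ge cM\Gamma$. This number is at most $\min\{K,B^\uparrow\}$, which completes the proof. ∎

## Appendix C. Proof of Theorem 2

Use B.1 with $N=\chi=m$ and $\phi=u/\sqrt m$, where $u$ is uniform in $\{\pm1\}^m$. Keep the domain $\mathcal W$ of B.2.

An $m\times m$ matrix with independent centered entries in $[-1,1]$ has operator norm above $C_0(\sqrt m+t)$ with probability at most $2e^{-t^2}$, where $C_0\ge1$ is absolute [26, Theorem 4.4.5]. Put $\gamma=1/(4C_0)$. Define $F(Y)=\gamma Y/\sqrt m$ when this matrix has operator norm at most $1/2$. Set $F(Y)=0$ otherwise, and also when $Y=\perp$.

*Case (i).* A record is $(u,\perp)$ or $(0,Y)$, each with probability $1/2$. In the notation of B.1, $p=1$. The loss is
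$$\tfrac12\|w\|^2-2\langle X,x\rangle/\sqrt m-y^\top F(Y)x.$$
Its Hessian has eigenvalues in $[1/2,3/2]$, so we take $\lambda=1/2$ and $G=5$.

*Case (ii).* Put $p=1/\sqrt{nm}$. Given $u$, the hints are i.i.d. sign vectors with independent coordinates and mean $pu$. Tables are nonblank with probability $p$. The loss is
$$\tfrac p2\|w\|^2-2\langle X,x\rangle/\sqrt m+\mathbf 1\{Y\ne\perp\}\big(\tfrac12\|w\|^2-y^\top F(Y)x\big).$$
Here we take $\lambda=p$ and $G=7$.

In both cases, put $M'=Mnp^2$. This equals $M$ or $M/m$, so it exceeds any required absolute constant. Gain $M$ implies $\mathbb E\|\hat w-w^*\|^2\le200/M'$.

**Reduction to estimation.** In both cases, $\mathcal L$ is a positive multiple of
$$\tfrac12\|w\|^2-\langle\phi,x\rangle-y^\top\bar Fx,\qquad\bar F=\tfrac12\,\mathbb E[F(Y)\mid\Theta,\ Y\ne\perp].$$
Since $\|\bar F\|\le1/4$, the unconstrained minimizer lies in $\mathcal W$. It has $y^*=(I-\bar F\bar F^\top)^{-1}\bar F\phi$, so $\|y^*-\bar F\phi\|\le2\|\bar F\|^3$.

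Let $F_0=\gamma\Theta/(2\sqrt m)$. Averaged over $\Theta$, a nonblank table is a uniform sign matrix, so it is truncated with probability at most $2e^{-m}$. Jensen's inequality gives $\mathbb E\|\bar F-F_0\|^{2j}\le m^je^{-m}$ for $j\in\{1,3\}$. The norm tail bound also gives $\mathbb E\|F_0\|^6=O(\beta^6)$. For $\hat t=2\sqrt m\,\hat y/\gamma$, it follows that
$$\mathbb E\|\hat t-\Theta\phi\|^2\le C_1m\big(1/M'+\beta^6+m^3e^{-m}\big)$$
with an absolute constant $C_1$. Choose $\beta^2=100C_1/M'$. Under the hypotheses, $\beta\le1/2$ and each term in parentheses is at most $1/M'$. Hence (6) holds, and Lemma 4 applies.

**The downlink bound.** Write $\bar H_k=A_{\omega_k}$ as in (9), with $R=2np\epsilon$. For a unit vector $v$ and a standard normal variable $\zeta$,
$$\mathbb Ee^{\langle v,u\rangle^2/4}=\mathbb Ee^{\zeta\langle v,u\rangle/\sqrt2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2.$$
The singular value decomposition and convexity then give $\mathbb Ee^{\|Au\|^2/(4R^2)}\le\sqrt2$ for every fixed $A$ with $\|A\|_F\le R$. We deduce that, for each $\omega$,
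$$\mathbb E\exp\big(\|A_\omega u\|^2/(8R^2)\big)\le2.\tag{14}$$
In case (i), $A_\omega=0$ when $X_k\ne0$, and $u$ is uniform and independent of $Z_k$ given $X_k=0$. In case (ii), compare with the law under which $X_k$ is uniform and independent of $u$. The likelihood ratio has second moment $(1+p^2)^{nm}\le e$. Cauchy–Schwarz therefore bounds the left side of (14) by $(e\sqrt2)^{1/2}<2$.

The matrix $A_\omega$ vanishes for the empty sequence. The weights $(8K)^{-|\omega|}$ of the nonempty sequences sum to at most $1/(2K)$. By (14),
$$\mathbb E\Big[(8K)^{-B_k^\downarrow}\exp\big(\|\bar H_ku\|^2/(8R^2)\big)\Big]\le1+1/K.$$
Apply Jensen's inequality, sum over $k$, and use (8):
$$\frac m{4\beta^2}\le\sum_k\mathbb E\|\bar H_k\phi\|^2\le\frac{8R^2}m\big(1+B^\downarrow\ln(8K)\big).$$
Since $\beta^2R^2=400C_1n\epsilon^2/M$ and $B^\downarrow\ge1$, the theorem follows. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

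**Theorem 3(a).** First allow exact real messages. Use the epochs of A.2 with $Q=I$ and $\tau=1$, so that $\eta_j=ah_j$. Put $\iota=\ln(4d/\delta)$ and $\varsigma=6G\sqrt\iota/(n\epsilon)$. The server adds noise $\xi_j\sim\mathcal N(0,\sigma_j^2I)$, where
$$\sigma_j^2=\varsigma^2(\eta_j^2-\eta_{j+1}^2)\quad(j<T),\qquad\sigma_T^2=\varsigma^2\eta_T^2.$$
For $j<T$, we have $\sigma_j^2\le4a\varsigma^2\eta_j^2$. Thus (5) gives
$$\mathcal E_0\le\frac{G^2}{\lambda n}\big(9a+720\,\iota\Gamma a^2\big).$$
This is at most $\alpha/4$ when $1/a=C(M+\sqrt{\iota M\Gamma})$.

For privacy, we use the following consequence of [22, Theorem 22]. Consider two iterations $w_{t+1}=\psi_t(w_t)+\mathcal N(0,\sigma_t^2I)$ with the same start and nonexpansive maps. Suppose that the maps agree except at step $j$, where they differ by at most $S$ everywhere. Then the Rényi divergence of order $r$ between the final iterates is at most $rS^2/(2\sum_{t\ge j}\sigma_t^2)$.

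Projections and proximal maps are nonexpansive. In our case, $S=2G\eta_j/n$ and $\sum_{t\ge j}\sigma_t^2=\varsigma^2\eta_j^2$. The divergence at the end of the affected epoch is therefore at most $r\epsilon^2/(18\iota)$ for every $r>1$.

A bound of $r\varrho$ for all $r>1$ implies $(\varrho+2\sqrt{\varrho\ln(2/\delta)},\,\delta/2)$-privacy [27, Proposition 3]. Later epochs are post-processing, so the output is $(\epsilon,\delta/2)$-private.

To use finitely many bits, round the messages in both directions to a net of $\mathcal W$ with radius $r_0$. The point that the server receives is then within $2r_0$ of the exact proximal point. Because the server adds Gaussian noise next, the law of the output changes by at most $Kr_0/\min_j\sigma_j$ in total variation, on every input.

Choose $r_0$ to make this distance at most $\delta/(16nM)$. Then the protocol is $(\epsilon,\delta)$-private, and its risk increases by at most $\alpha/4$. Each $\lambda\sigma_j/G$ is at least inverse polynomial in the parameters, so each message takes $\tilde O(d)$ bits. ∎

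**Theorem 3(b).** The uplink bound was proved in B.4 without privacy. For the downlink bound, use the distribution of B.3. Clip $\hat t$ to $[-\beta,\beta]^m$. This preserves (6) and gives $\|\Delta\|\le2\beta\sqrt m\le\sqrt m$. We split the first sum in Lemma 2 according to whether $B_k^\downarrow\le m/100$.

*Short downloads.* Put $R=e^{m/160}$, and apply (13) to the local matrix $H_k\mathbf 1\{\|H_k\|_F\le R\}$. When $\|H_k\|_F>R$, use $\|H_k\phi\|\le\|H_k\|_F^2/R$ and Lemma 3. The total contribution is at most
$$\sqrt m\,(K+6nB^\uparrow)\,e^{-m/160}\le m/16.$$

*Long downloads.* Both $\Delta$ and $B_k^\downarrow$ are functions of $\mathcal F$. The remaining contribution therefore equals
$$\sum_{k,i}\mathbb E\big[W_{k,i}\,\mathbf 1\{B_k^\downarrow>m/100\}\big],\qquad W_{k,i}=\langle\Delta,s(Y_{k,i})\phi\rangle.$$
We have $|W_{k,i}|\le2m$, and $W_{k,i}=0$ for a blank table. Put $\kappa=\ln(400Kn)$ and $\vartheta=4\beta\sqrt{m\kappa}$.

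Suppose that the protocol is run with an independent copy of $Y_{k,i}$. Given $(\Theta,\phi,X)$, the resulting error is independent of the original table. By (7), its inner product with $s(Y_{k,i})\phi$ exceeds $\vartheta$ with probability at most $e^{-\kappa}$. Central privacy then gives
$$\Pr[W_{k,i}>\vartheta]\le e^{1-\kappa}+\delta\le1/(100Kn).$$
Terms above $\vartheta$ thus contribute at most $m/50$.

By the Chernoff bound, a user holds more than $2np+\kappa$ nonblank tables with probability at most $e^{-\kappa}$. Such users contribute at most $2mnKe^{-\kappa}=m/200$. Altogether,
$$\frac m4\le\frac m{16}+\frac m{50}+\frac m{200}+(2np+\kappa)\,\vartheta\,\mathbb EJ.$$
Since $np=\sqrt n/10$ and $\beta^2=2304000/M$, we obtain $\mathbb EJ\ge c\sqrt{Md/n}\,/\kappa^{3/2}$. Finally, $B^\downarrow\ge m\,\mathbb EJ/100$. ∎

**Corollary 1.** For the upper bounds, add $\frac\alpha2\|w\|^2$ to the loss. This changes the excess risk by at most $\alpha/2$. With $\lambda=\alpha$ and $G=2$, gain $8/(n\alpha^2)$ accounts for the remaining $\alpha/2$.

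For the lower bounds, use the loss $\ell(2w,z)/6$, where $\ell$ is given by (10) with $\lambda=240\alpha$. This loss is convex and $1$-Lipschitz on the unit ball. Excess risk $\alpha$ for it corresponds to excess risk $6\alpha=\lambda/40$ in (10), and hence to gain $1/(160n\alpha^2)$. The conditions of B.2 hold when $\alpha\le c/\sqrt n$, so the proofs above apply. ∎
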